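\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\def\R{\mathbb{R}}
\def\P{\mathbb{P}}
\def\cE{\mathcal{E}}
\def\ds{\,\mathrm{d}}

\begin{document}

\title{\Large\textbf{Sharp Stability of the Independence Criterion for Truncated Multivariate Elliptical Distributions}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Levine, Richards, and Su proved, under regularity conditions on the generator, that an orthant-truncated elliptical vector with two independent complementary sub-vectors is truncated normal. We determine how much of this conclusion survives when the independence is only approximate. If the joint law is within total variation distance $\delta$ of the product of its two marginals, then it is within $C\delta^{1/2}$ of a truncated normal law with independent sub-vectors. The constant depends only on the dimension, and the generator may be any measurable function that defines a density. For log-concave densities the bound improves to $C\delta^{2/3}$. We construct examples, for all dimensions of the sub-vectors, which show that neither exponent can be increased. At a fixed positive distance from the products of exponential distributions, the bound is linear in $\delta$ up to a logarithmic factor. As an application, we exhibit truncated Student's $t$-distributions whose dependence is detected with order $\varepsilon^{-2}$ observations by a test valid within the truncated elliptical model, whereas any test valid for all independent pairs needs at least order $\varepsilon^{-4}$.

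\smallskip\noindent
{\em Key words and phrases}: Truncated elliptical distributions, independence, stability of characterizations, total variation.

\smallskip\noindent
{\em Running head}: Stability of an independence criterion.
\end{abstract}

\section{Introduction}

Multivariate data in econometrics and in educational testing are often recorded only when each coordinate exceeds a threshold \cite{Amemiya,Cohen}. The truncated normal distributions are the standard models for such data, and the truncated elliptical distributions extend them to lighter and heavier tails.

Let $p=p_1+p_2$ with $p_1,p_2\ge1$, and write points of $\R^p$ as $w=(x,y)$ with $x\in\R^{p_1}$, $y\in\R^{p_2}$. Throughout the paper, $D=D_1\times D_2$, where each $D_j\subset\R^{p_j}$ is closed, convex, and unbounded, with non-empty interior. The main example is an orthant $\{w\ge\boldsymbol c\}$, in which some entries of the truncation point $\boldsymbol c$ may be $-\infty$. A random vector $W=(X,Y)$ has a \emph{truncated elliptical distribution on $D$} if its density is
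\begin{equation}\label{density}
f(w)=g\big((w-\mu)^\top\Sigma^{-1}(w-\mu)\big),\qquad w\in D,
\end{equation}
where $\mu\in\R^p$, $\Sigma$ is positive definite, and the \emph{generator} $g$ is a non-negative Borel function. The distribution is \emph{truncated normal} if $g(t)\propto e^{-t/2}$. We denote by $\Sigma_{12}$ the $p_1\times p_2$ off-diagonal block of $\Sigma$.

For truncated normal vectors on an orthant, Horrace \cite{Horrace} stated that $X$ and $Y$ are independent exactly when $\Sigma_{12}=0$. Levine, Richards, and Su \cite{LRS} completed the proof. They showed further that independence of $X$ and $Y$ forces \eqref{density} to be truncated normal, provided that $g$ is positive and continuously differentiable, $g'$ is non-zero on a dense set, and $\mathrm d\log g(t^2)/\mathrm dt$ tends to zero or diverges as $t\to\infty$. They asked whether these conditions can be weakened and whether other truncated elliptical laws admit independence.

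Data can establish independence only approximately, so we study the quantitative form of these questions. Let $f_1,f_2$ be the densities of $X,Y$, and define
\[
\delta(W)=\|f-f_1\otimes f_2\|_1,\qquad \Delta(W)=\inf_{h_1,h_2}\|f-h_1\otimes h_2\|_1,
\]
where $h_j$ ranges over the truncated normal densities on $D_j$. The $L^1$-distance used here is twice the total variation distance. The problem is to find how large $\Delta(W)$ can be when $\delta(W)$ is small.

Stability problems of this kind have a long history for characterizations of the untruncated normal law by independent linear forms; see Meshalkin \cite{Meshalkin}, Gabovich \cite{Gabovich}, and Mahvari and Kramer \cite{MK}. We know of no earlier stability estimate for the criterion of \cite{LRS}. Truncation introduces a new feature, since products of exponential distributions lie on the boundary of the truncated normal family. This boundary was studied in connection with non-steepness by del Castillo \cite{Castillo} and by Levine, Richards, and Su \cite{LRS2}, and it determines the answer to our problem.

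In Section \ref{sec:examples} we construct, on an orthant, Student's $t$-distributions with $\delta(W)\to0$ and $\Delta(W)\ge c\,\delta(W)^{1/2}$, and log-concave elliptical distributions with $\delta(W)\to0$ and $\Delta(W)\ge c\,\delta(W)^{2/3}$. Both families satisfy the regularity conditions of \cite{LRS}. In Section \ref{sec:general} we prove that $\Delta(W)\le C\delta(W)^{1/2}$ for every density \eqref{density}, so the first family has the worst possible order. In Section \ref{sec:special} we prove the matching bound $C\delta(W)^{2/3}$ for log-concave marginals, and a bound that is linear up to logarithms away from the exponential distributions. Section \ref{sec:testing} gives a lower bound for testing independence.

The letters $C$ and $c$ denote positive constants that may change from line to line. They, and the constants implicit in $O(\cdot)$, depend only on $p$. In particular, they do not depend on $\mu$, $\Sigma$, $D$, or $g$.

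\section{Near-independence properties of truncated elliptical distributions}
\label{sec:examples}

We begin with the examples.

\begin{theorem}\label{thm:examples}
Let $p_1,p_2\ge1$ and $D=[0,\infty)^p$. For every sufficiently small $\varepsilon>0$:
\begin{enumerate}
\item[(i)] There is a truncated Student's $t$-distribution on $D$, with $\varepsilon^{-1}-p$ degrees of freedom, for which $\delta(W)\le C\varepsilon^2$ and $\Delta(W)\ge c\varepsilon$.
\item[(ii)] There is a log-concave truncated elliptical distribution on $D$, with $g(t)\propto e^{-t^2}$, for which $\delta(W)\le C\varepsilon^3$ and $\Delta(W)\ge c\varepsilon^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
We use two observations. First, if $f$ is within $\eta$ in $L^1$ of a product of a density in $x$ and a density in $y$, then each marginal is within $\eta$ of the corresponding factor. Hence $\delta(W)\le3\eta$.

Second, let $\|\varpi\|$ be the largest absolute coefficient of a polynomial $\varpi$. If $\varpi$ has degree at most four, then
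\[
\int_{[0,1]^p}\min(1,|\varpi|)\ge c\min(1,\|\varpi\|).
\]
This is equivalence of norms when $|\varpi|\le1$ on the cube, and it follows in general by scaling $\varpi$ down. Suppose that $\|\varpi\|=O(1)$ and $|\log f-\varpi|\le\eta\le1$ on the cube. Then $|f-h|\ge c\min(1,|\log f-\log h|)$ there, for each truncated normal density $h$ on $D$. Since $\log h$ is a quadratic polynomial,
\begin{equation}\label{coefficient}
\min(1,\|\varpi-\log h\|)\le C\big(\|f-h\|_1+\eta\big).
\end{equation}

(i) Let $w_1,\dots,w_p$ be the coordinates of $w$, and set
\[
s=\sum_{i=1}^pw_i,\qquad q(w)=\sum_{i=2}^pw_i^2-\frac{w_1^2}{2p}.
\]
By the Cauchy--Schwarz inequality, $w_1^2\le p(s^2+\sum_{i\ge2}w_i^2)$. Thus $s^2+q$ is positive definite, although $q$ is not. Let $f$ be proportional on $D$ to
\begin{equation}\label{student}
k(w)=\big[(1+\varepsilon s)^2+\varepsilon^2(s^2+q(w))\big]^{-1/(2\varepsilon)}.
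\end{equation}
The expression in brackets has a positive definite Hessian and a positive minimum over $\R^p$. It is therefore a multiple of $1+\tau^{-1}(w-\mu)^\top\Sigma^{-1}(w-\mu)$ for suitable $\mu,\Sigma$, where $\tau=\varepsilon^{-1}-p$. So $f$ is a truncated Student's $t$-density with $\tau$ degrees of freedom.

On the cube $[0,\varepsilon^{-1/4}]^p$, expansion of the logarithm gives
\begin{equation}\label{expansion}
\log k(w)=-s-\tfrac12\varepsilon q(w)+O(\varepsilon^2|w|^3),
\end{equation}
because the terms in $\varepsilon s^2$ cancel. Let $\bar k=\exp(-s-\frac12\varepsilon q)$ on this cube and $\bar k=0$ elsewhere. This is a product of functions of single coordinates. On the cube,
\[
(k^{1/2}-\bar k^{1/2})^2\le C\varepsilon^4|w|^6e^{-s}.
\]
For $r=p+16\le\varepsilon^{-1}$ we have $k\le(1+\varepsilon s)^{-1/\varepsilon}\le(1+s/r)^{-r}$, so the integral of $k$ over the rest of $D$ is $O(\varepsilon^4)$. The integrals of $k$ and $\bar k$ tend to one. Hence the product density $\bar f\propto\bar k$ satisfies
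\begin{equation}\label{hellinger}
\|f^{1/2}-\bar f^{1/2}\|_2\le C\varepsilon^2 .
\end{equation}
It follows that $\|f-\bar f\|_1\le C\varepsilon^2$ and $\delta(W)\le C\varepsilon^2$.

The coefficient of $w_1^2$ in \eqref{expansion} is $\varepsilon/(4p)$, while in $\log h$ it is negative. Therefore \eqref{coefficient}, with $\eta=C\varepsilon^2$, gives $\Delta(W)\ge c\varepsilon$.

(ii) Let $s_1$ and $s_2$ be the sums of the coordinates of $x$ and $y$, and put $z_j=1+\varepsilon s_j$. Let $f^0$ be the density on $D$ proportional to
\[
\exp\big[-(z_1^2-z_1z_2+z_2^2)^2/(2\varepsilon)\big].
\]
Candido's identity, $2(z_1^2-z_1z_2+z_2^2)^2=z_1^4+z_2^4+(z_1-z_2)^4$, shows that
\[
f^0(w)\propto\exp\big[-u(s_1)-u(s_2)-\tfrac14\varepsilon^3(s_1-s_2)^4\big],
\qquad u(t)=t+\tfrac32\varepsilon t^2+\varepsilon^2t^3+\tfrac14\varepsilon^3t^4 .
\]
Since $u(t)\ge t$ for $t\ge0$, deleting the term in $(s_1-s_2)^4$ changes $f^0$ by $O(\varepsilon^3)$ in $L^1$, and it leaves a product density. On the other hand, $\log f^0$ is a quartic in which $w_1^3$ has coefficient $-\varepsilon^2$. By \eqref{coefficient}, $\|f^0-h\|_1\ge c\varepsilon^2$ for every $h$.

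If $p=2$, take $f=f^0$. If $p>2$, add to $z_1^2-z_1z_2+z_2^2$ the term $\beta(\sum_{i\ge2}x_i^2+\sum_{i\ge2}y_i^2)$. By dominated convergence, we can choose $\beta>0$ so small that the resulting density $f$ is within $\varepsilon^3$ of $f^0$. In either case the quadratic is a positive definite form in $w-\mu$ for some $\mu$. Thus $f$ has the stated generator, is log-concave, and satisfies both estimates.
\end{proof}

\begin{remark}
For $p=2$, the second example is a rescaling of the fixed elliptical density proportional to $\exp[-x^4-y^4-(x-y)^4]$, truncated at $(t,t)$ with $4t^4=\varepsilon^{-1}$. Together with Theorem \ref{thm:logconcave} below, it shows that as $t\to\infty$ the dependence $\delta(W)$ has exact order $t^{-12}$, while $\Delta(W)$ has exact order $t^{-8}$.
\end{remark}

\section{The general elliptical case}
\label{sec:general}

We now prove that the Student's $t$ example has the worst possible order.

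\begin{theorem}\label{thm:general}
Every random vector with a density of the form \eqref{density} satisfies
\[
\Delta(W)\le C\,\delta(W)^{1/2}.
\]
\end{theorem}

The proof in \cite{LRS} differentiates the logarithm of a conditional density. This is not possible for a measurable generator, so we work with an integrated identity, in the spirit of Stein's method \cite{Stein}. The device of integrating out one variable against test functions, and then solving for a logarithmic gradient in the other, is also familiar from Desvillettes' work on the Landau equation \cite{Desvillettes}.

We need the following inequality of Bobkov \cite[Theorem 1.2]{Bobkov}, which extends a result of Kannan, Lov\'asz, and Simonovits \cite{KLS}. If $h$ is a log-concave probability density and $u$ is locally Lipschitz and $h$-integrable, then
\begin{equation}\label{cheeger}
\int\Big|u-\int uh\Big|\,h\le C\Big(\int|x|^2h\Big)^{1/2}\int|\nabla u|\,h .
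\end{equation}
We apply it when $h$ is supported on a bounded convex domain and is bounded there away from zero and infinity. By approximation, it then holds for all $u$ in the Sobolev space $W^{1,1}$ of that domain.

Since $\Delta(W)\le2$, it suffices to consider small $\delta(W)$. In this section and the next, $\delta$ is any positive number with $\delta(W)\le\delta\le\delta_0$, where $\delta_0$ is sufficiently small in terms of $p$. Both $\delta(W)$ and $\Delta(W)$ are unchanged by invertible affine maps applied separately to $X$ and $Y$. The first lemma uses this freedom to obtain uniformity in the parameters.

Let $U_j$ be the open unit ball of $\R^{p_j}$, and let $U=U_1\times U_2$. We regard $\R^{p_1}$ and $\R^{p_2}$ as subspaces of $\R^p$, with coordinate projections $\pi_1,\pi_2$. A non-zero vector $e$ is a \emph{recession vector} if $D+te\subset D$ for all $t\ge0$. As $D_j$ is closed, convex, and unbounded, each $\R^{p_j}$ contains one.

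\begin{lemma}\label{lem:normalize}
After invertible affine maps of $X$ and $Y$, we have $U\subset D$ and $f=g(Q)$ on $D$, for a new Borel function $g$ and a strictly convex quadratic polynomial $Q$ with coefficients $O(1)$. Moreover:
\begin{enumerate}
\item[(a)] $f_j\ge c$ almost everywhere on $U_j$, $j=1,2$.
\item[(b)] There are unit recession vectors $e_j\in\R^{p_j}$ such that $\partial_{e_j}Q\ge c$ on $U$, $j=1,2$.
\item[(c)] The function $G(M)=\P(|W|>M)$ satisfies $G(M)\le4\delta+\frac12G(M^{1/3})$ for $M\ge C$.
\end{enumerate}
\end{lemma}

\begin{proof}
Move the origin to the minimizer over $D$ of the quadratic in \eqref{density}, and subtract the minimum. We obtain $Q(w)=l(w)+w^\top Kw$, where $K$ is positive definite and the linear function $l$ is non-negative on $D$. For $t>0$, put
\[
S_t=D\cap\{Q\le t\},\qquad \tilde S_t=S_t-S_t,\qquad T=Q(W),\qquad H(t)=\P(T>t).
\]
For a linear function $\ell$, let $\omega_t(\ell)=\max_{\tilde S_t}\ell$, which is the length of the interval $\ell(S_t)$.

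\emph{Step 1: The conditional law given $T$.}
By convexity, $S_{rt}\subset rS_t$ for $r\ge1$. If $e\in\tilde S_t$ is a recession vector and $w\in S_t$, then $l(e)\le t$, $e^\top Ke\le4t$, and $w^\top Ke\le2t$. Hence
\begin{equation}\label{extend}
w+ue\in S_{t(1+5u+4u^2)},\qquad u\ge0.
\end{equation}
For a Borel set $V$, the volume $|V\cap S_t|$ is locally absolutely continuous in $t$. Denote its derivative by $v_V(t)$. Then $\P(W\in V\mid T=t)=v_V(t)/v_{\R^p}(t)$ for almost every $t$.

If $V$ is star-shaped about the origin, then $V\cap S_{rt}\subset r(V\cap S_t)$ for $r\ge1$, so $tv_V(t)\le p|V\cap S_t|$. If $V$ is a union of lines parallel to a recession vector, apply \eqref{extend} to the chord of $S_t$ on each line. This gives $|V\cap S_{t(1+5u+4u^2)}|\ge(1+u)|V\cap S_t|$, so $5tv_V(t)\ge|V\cap S_t|$. Both bounds apply to $V=\R^p$. Therefore, if $V$ is defined by a condition on $x$ alone or on $y$ alone,
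\begin{equation}\label{lower}
\P(W\in V\mid T=t)\ge\frac{|V\cap S_t|}{5p\,|S_t|}.
\end{equation}
A convex body contains the two cones that join any hyperplane section to its farthest points on either side. Consequently, for $\ell\ne0$ and an interval $I$,
\begin{equation}\label{slab}
|S_t\cap\{\ell\in I\}|\le p\,|I|\,|S_t|/\omega_t(\ell).
\end{equation}
Since $\{|\ell|\le r\}$ is star-shaped, we also obtain
\begin{equation}\label{upper}
\P(|\ell(W)|\le r\mid T=t)\le10p^2r/\omega_t(\ell).
\end{equation}

\emph{Step 2: Comparison with the projections.}
Choose $t_1<t_2<t_3$ with $H(t_k)=(30p)^{-k}$, and assume that $\delta\le H(t_3)/16$. We claim that
\begin{equation}\label{projection}
\pi_j\tilde S_{t_k}\subset2p\,\tilde S_{t_{k+1}},\qquad j,k=1,2.
\end{equation}
Write a linear function as $\ell=\ell_1+\ell_2$, where $\ell_j=\ell\circ\pi_j$. Under $f_1\otimes f_2$, the probability that $\ell\notin\ell(S_{t_{k+1}})$ is at most $H(t_{k+1})+\delta$. By Fubini's theorem, there is an interval $I$ of length $\omega_{t_{k+1}}(\ell)$ such that
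\[
\P(\ell_j(W)\notin I)\le H(t_{k+1})+\delta\le H(t_k)/(15p).
\]
If $\omega_{t_k}(\ell_j)>2p|I|$, then \eqref{lower} and \eqref{slab}, applied for $t>t_k$, would make this probability at least $H(t_k)/(10p)$. Hence $\omega_{t_k}(\ell_j)\le2p\,\omega_{t_{k+1}}(\ell)$. This inequality between support functions is \eqref{projection}.

\emph{Step 3: Tails.}
Take a recession vector $e$ on the boundary of $\pi_1\tilde S_{t_1}$ in $\R^{p_1}$, and a supporting linear function $\ell$ of $x$, so that $\ell(e)=\omega_{t_1}(\ell)=1$. By \eqref{projection}, $e/(2p)\in\tilde S_{t_2}$. Then \eqref{extend}, with $w=0$, gives $\omega_t(\ell)\ge c(t/t_2)^{1/2}$ for $t\ge10t_2$.

The event $\{|\ell(X)|\le1\}$ contains $\{T\le t_1\}$, so it has probability at least $\frac12$. The event $\{Y\notin\pi_2S_t\}$ is contained in $\{T>t\}$. Thus
\[
\tfrac12\P(Y\notin\pi_2S_t)\le\delta+\P(|\ell(X)|\le1,\ T>t).
\]
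By \eqref{upper}, and by the same argument with $X$ and $Y$ interchanged,
\begin{equation}\label{tail}
\P(\pi_jW\notin\pi_jS_t)\le2\delta+C(t_2/t)^{1/2}H(t),\qquad t\ge10t_2,\quad j=1,2.
\end{equation}

\emph{Step 4: Choice of coordinates.}
By John's ellipsoid theorem, we may assume that each $\pi_j\tilde S_{t_2}$ lies between the centered balls of radii $1$ and $p$. As $\pi_jS_t\subset(t/t_2)\pi_jS_{t_2}$, it follows from \eqref{tail} that $\P(|W|>M_0)\le H(t_3)/2$ for some $M_0=O(1)$. Therefore
\begin{equation}\label{mass}
\P(|W|\le M_0,\ T>t_3)\ge H(t_3)/2.
\end{equation}
By \eqref{upper} and \eqref{mass}, $\omega_{t_3}(\ell)\le20p^2M_0$ for every $\ell$ of norm one. By \eqref{projection}, $\omega_{t_3}(\ell)\ge1/(4p)$. Hence $S_{t_3}$ lies in $\{|w|\le C\}$ and contains a ball of radius $c$.

Rescale $Q$ so that $t_3=1$. Since $0\le Q\le1$ on that ball, the coefficients of $Q$ are $O(1)$. For $t\ge C$, we have $S_t\subset\{|w|\le Ct\}$ and $H(t)\le G(ct^{1/2})$. Thus \eqref{tail} gives
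\[
G(M)\le4\delta+CM^{-1/2}G(cM^{1/2}),\qquad M\ge C.
\]
This implies (c), also after a translation of size $O(1)$ and a dilation by a constant. Further, \eqref{mass} gives $\P(1<T\le C)\ge c$. For sets $V$ as in \eqref{lower}, it follows that
\begin{equation}\label{minorize}
\P(W\in V)\ge c\,|V\cap S_1|.
\end{equation}

Finally, take unit recession vectors $e_j\in\R^{p_j}$. The minimum of $Q$ on the segment $[re_1,re_2]$ is continuous in $r$, vanishes at $r=0$, and exceeds one for $r\ge C$. Choose $r\le C$ for which it equals $\frac12$, and let $w_*$ be the minimizer. Optimality and convexity give
\[
r\,\partial_{e_j}Q(w_*)\ge w_*^\top\nabla Q(w_*)\ge Q(w_*)=\tfrac12,\qquad j=1,2.
\]
Shrinking the inscribed ball towards $w_*$ produces a ball of radius $c$ in $S_1$ on which both derivatives are at least $c$. Move the origin to its center, and dilate by a constant so that it contains $U$. Then (b) holds, and (a) follows from \eqref{minorize}.
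\end{proof}

We use these coordinates from now on. The derivatives of $f$ need not exist, but
\begin{equation}\label{identity}
\int f\,\big[\partial_{x_i}(\Phi\,\partial_{y_k}Q)-\partial_{y_k}(\Phi\,\partial_{x_i}Q)\big]=0,
\qquad\Phi\in C_c^\infty(\operatorname{int}D).
\end{equation}
Indeed, let $\Psi$ be the expression in brackets. Integration by parts gives $\int u(Q)\Psi=0$ for every smooth function $u$. So the image of the signed measure $\Psi\ds w$ under $Q$ is zero, and \eqref{identity} follows because $g(Q)\Psi$ is integrable.

For $M\ge1$, let $\Omega_M=\operatorname{int}D_1\cap\{|x|<M\}$. The next lemma shows that $f_1$ approximately satisfies a first-order differential equation on $\Omega_M$.

\begin{lemma}\label{lem:ode}
For each $M\ge1$ there are affine functions $\alpha_M:\R^{p_1}\to\R$ and $\gamma_M:\R^{p_1}\to\R^{p_1}$, and a function $F\in W^{1,1}(\Omega_M)$, with the following properties. We have $\alpha_M(0)=1$ and $|\nabla\alpha_M|\le1/(2M)$; the coefficients of $\gamma_M$ are $O(M^2)$; and $R_M=\gamma_M/\alpha_M$ satisfies
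\begin{equation}\label{ode}
\int_{\Omega_M}\big(|F-f_1|+|\nabla F+f_1R_M|\big)\le CM^3\delta .
\end{equation}
\end{lemma}

\begin{proof}
Write $\partial=\partial_{e_2}$. We seek $\psi\in C_c^\infty(U_2)$, with $\|\psi\|_{C^1}\le CM^2$, for which
\[
\alpha_M(x)=\int\psi(y)f_2(y)\,\partial Q(x,y)\ds y
\]
has the stated properties. Let $k=\partial^2Q$, a positive constant. The Hessian of $Q$ is positive definite and bounded, so $|\nabla_x\partial Q|\le Ck^{1/2}$. If $k\le c'M^{-2}$ with $c'$ small enough, then by Lemma \ref{lem:normalize}(a,b) a bounded multiple of a fixed non-negative bump function serves as $\psi$.

Otherwise, let $v=\nabla_y\partial Q$, so that $|v|\ge k$. Take non-negative bump functions $\psi_\pm$, supported within distance $\frac14$ of $\pm v/(2|v|)$, with $\int\psi_\pm f_2=1$ and $\|\psi_\pm\|_{C^1}=O(1)$. The integral $\int(\psi_+-\psi_-)f_2\,\partial Q\ds y$ does not depend on $x$ and is at least $k/2$. Dividing $\psi_+-\psi_-$ by this integral gives a suitable $\psi$, with $\alpha_M\equiv1$.

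Set $J(x)=\int\psi f\,\partial Q\ds y$. By \eqref{identity}, with $\Phi=\varphi(x)\psi(y)$, the weak gradient of $J$ on $\operatorname{int}D_1$ is $-\int(\partial\psi)f\,\nabla_xQ\ds y$. Replacing $f$ by $f_1\otimes f_2$ in these two integrals, we find that
\[
J=\alpha_Mf_1+O(M^3\delta),\qquad\nabla J=-\gamma^0f_1+O(M^3\delta)\qquad\text{in }L^1(\Omega_M),
\]
where $\gamma^0(x)=\int(\partial\psi)f_2\,\nabla_xQ\ds y$ is affine. Since $\frac12\le\alpha_M\le\frac32$ on $\Omega_M$, the lemma holds with $F=J/\alpha_M$ and $\gamma_M=\gamma^0+\nabla\alpha_M$.
\end{proof}

Integration by parts in \eqref{ode} gives
\begin{equation}\label{weak}
\Big|\int f_1\,(\nabla\varphi-\varphi R_M)\Big|\le CM^3\delta\,\|\varphi\|_{C^1},\qquad\varphi\in C_c^\infty(\Omega_M).
\end{equation}
We also record that, for a polynomial $\varpi$ of degree at most three,
\begin{equation}\label{polynomial}
\Big|\int f_1\varphi\varpi\Big|\le\eta\|\varphi\|_{C^1}\ \text{ for all }\varphi\in C_c^\infty(U_1)
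\quad\Longrightarrow\quad\|\varpi\|\le C\eta .
\end{equation}
To see this, take $\varphi=\chi\varpi$, where $\chi\in C_c^\infty(U_1)$ is a fixed non-negative bump function, and use $f_1\ge c$. The same implication holds for $f_1\otimes f_2$ on $U$.

For $L\ge1$, let $\varphi_L(x)=\int_0^L(1-t/L)\chi(x-te_1)\ds t$. This function is supported in the tube $U_1+[0,L]e_1\subset\Omega_{L+1}$, and $\partial_{e_1}\varphi_L\ge\chi-C/L$. Fix $L=O(1)$ so large that $\int f_1\partial_{e_1}\varphi_L\ge c$. Write $R=R_{L+1}=\gamma/\alpha$, and let $\tilde R=\tilde\gamma/\tilde\alpha$ be the corresponding function of $y$. By \eqref{weak},
\begin{equation}\label{decay}
\int f_1\,\varphi_L\,e_1^\top R\ge c.
\end{equation}

The next lemma is the source of the exponents $1/2$ and $2/3$. Write
\[
Q(x,y)=Q(0)+a^\top x+b^\top y+\tfrac12x^\top Ax+x^\top\Gamma y+\tfrac12y^\top By,
\qquad m=\|A\|+\|B\|+\delta .
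\]
By Lemma \ref{lem:normalize}(b), $|a|,|b|\ge c$. Put $x_*=a/|a|^2$ and $y_*=b/|b|^2$, and define
\[
\kappa=x_*^\top\Gamma y_*,\qquad A_0=A-\kappa aa^\top,\qquad B_0=B-\kappa bb^\top,\qquad
\theta=y_*^\top B_0y_*,\qquad\Theta=|\kappa\theta| .
\]
Let $\nu$ be the least non-negative number for which $A_0+\nu I$ and $B_0+\nu I$ are positive semidefinite. Convexity of $Q$ gives $\|\Gamma\|\le m$. Hence $\kappa$, $\theta$, $\nu$, $A_0$, and $B_0$ are all $O(m)$.

\begin{lemma}\label{lem:algebra}
There is $\lambda\in[c,C]$ such that, on $U$,
\begin{equation}\label{linear}
R(x)=\lambda(a+A_0x)+O(\Theta+\delta),\qquad\tilde R(y)=\lambda(b+B_0y)+O(\Theta+\delta).
\end{equation}
Moreover,
\begin{equation}\label{exponents}
(\Theta+\nu)m\le C\delta,\qquad\Theta\le C\delta^{2/3},\qquad\nu\le C\delta^{1/2}.
\end{equation}
\end{lemma}

\begin{proof}
In \eqref{identity}, take $\Phi\in C_c^\infty(U)$ and replace $f$ by $f_1\otimes f_2$. Apply \eqref{weak} to the first term for each fixed $y$, and its analogue to the second term for each fixed $x$. This gives
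\[
\int f_1f_2\,\Phi\,\big[R\,(\nabla_yQ)^\top-(\nabla_xQ)\tilde R^\top\big]=O(\delta\|\Phi\|_{C^1}).
\]
After multiplication by $\alpha\tilde\alpha$, the entries of the matrix in brackets are polynomials of degree at most three. By \eqref{polynomial},
\begin{equation}\label{compatible}
R\,(\nabla_yQ)^\top-(\nabla_xQ)\tilde R^\top=O(\delta),\qquad|x|,|y|\le L+1.
\end{equation}

Define $\lambda=e_2^\top\tilde R(0)/e_2^\top b$, which is $O(1)$. Setting $y=0$ in \eqref{compatible} and multiplying by $e_2$, we get
\begin{equation}\label{axis}
R(x)\,\partial_{e_2}Q(x,0)=\lambda(e_2^\top b)\nabla_xQ(x,0)+O(\delta).
\end{equation}
Hence $R=O(|\lambda|+\delta)$ on $U_1$, and also on $\Omega_{L+1}$ because $\alpha R$ is affine. By \eqref{decay}, $|\lambda|\ge c$. On the tube, $\partial_{e_1}Q(x,0)\ge c$ by convexity, so \eqref{axis} shows that $e_1^\top R$ does not vanish there. It is positive somewhere on the tube by \eqref{decay}, and therefore it is positive at the origin. Thus $\lambda\ge c$.

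We now have $R(0)=\lambda a+O(\delta)$ and, by \eqref{compatible}, $\tilde R(0)=\lambda b+O(\delta)$. Therefore, on $U$,
\begin{align*}
R(x)(b+\Gamma^\top x)^\top&=\lambda(a+Ax)b^\top+O(\delta),\\
(a+\Gamma y)\tilde R(y)^\top&=\lambda a(b+By)^\top+O(\delta).
\end{align*}
By Lemma \ref{lem:normalize}(b), the right-hand sides have norm at least $c$, so $|R|,|\tilde R|\ge c$. Multiply the first equation on the right by a unit vector orthogonal to $b$, and the second on the left by a unit vector orthogonal to $a$. We conclude that $\Gamma=\kappa ab^\top+O(\delta)$. With $\xi=a^\top x$ and $\zeta=b^\top y$, the two equations become
\begin{equation}\label{fractional}
(1+\kappa\xi)R=\lambda(a+Ax)+O(\delta),\qquad(1+\kappa\zeta)\tilde R=\lambda(b+By)+O(\delta).
\end{equation}
In particular, $|1+\kappa\xi|$ and $|1+\kappa\zeta|$ are at least $c$ on $U$.

Multiply \eqref{compatible} by $(1+\kappa\xi)(1+\kappa\zeta)/\lambda$. Substitute \eqref{fractional}, together with $\nabla_xQ=a+Ax+\kappa\zeta a+O(\delta)$ and $\nabla_yQ=b+By+\kappa\xi b+O(\delta)$. The result is
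\begin{equation}\label{obstruction}
\kappa\big[\zeta\,(A_0x)(b+By)^\top-\xi\,(a+Ax)(B_0y)^\top\big]=O(\delta)\qquad\text{on }U.
\end{equation}
The left-hand side is a polynomial, so each of its parts of fixed degrees in $x$ and $y$ has coefficients $O(\delta)$.

Multiplying the part of degrees $(1,1)$ by $x^\top$ on the left and by $y$ on the right gives
\[
\kappa\big[\zeta^2x^\top A_0x-\xi^2y^\top B_0y\big]=O(\delta)
\]
for bounded $x,y$. Taking first $y=y_*$ and then $x=x_*$, we obtain
\begin{equation}\label{rankone}
\kappa A_0=\kappa\theta\,aa^\top+O(\delta),\qquad\kappa B_0=\kappa\theta\,bb^\top+O(\delta).
\end{equation}
By \eqref{fractional}, $R-\lambda(a+A_0x)=-\lambda\kappa\xi A_0x/(1+\kappa\xi)+O(\delta)$, and similarly for $\tilde R$. This proves \eqref{linear}.

In view of \eqref{rankone}, the parts of \eqref{obstruction} of degrees $(1,2)$ and $(2,1)$ give
\[
\kappa\theta\,\xi\zeta\,a(By)^\top=O(\delta),\qquad\kappa\theta\,\xi\zeta\,(Ax)b^\top=O(\delta).
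\]
Since $|\xi\zeta|\ge c$ on some ball of radius $c$ in $U$, it follows that $\Theta m=O(\delta)$. As $\Theta=O(m^2)$, we obtain $\Theta^{3/2}=O(\delta)$.

It remains to bound $\nu$. Evaluating the Hessian form of $Q$ at $(x_*,-y_*)$ gives $x_*^\top A_0x_*+y_*^\top B_0y_*\ge0$. By \eqref{rankone}, $|\kappa|\theta\ge-C\delta$, and hence $|\kappa|\nu=O(\delta)$. Suppose that $\nu>0$ and, without loss of generality, that $A_0u=-\nu u$ for a unit vector $u$. Since $u^\top Au\ge0$,
\[
\nu\le\kappa(a^\top u)^2,
\]
so $\kappa>0$ and $\nu\le C\kappa$. Applying \eqref{rankone} to $u$ gives $\kappa|\theta||a^\top u|=O(\kappa\nu+\delta)=O(\delta)$, and therefore $\nu|\theta|=O(\delta)$. Also, \eqref{rankone} implies that $m\le C(\kappa+|\theta|+\delta/\kappa)$. Thus $\nu m=O(\delta)$. As $\nu=O(m)$, we conclude that $\nu^2=O(\delta)$.
\end{proof}

The last lemma passes from an estimate on $U$ to an estimate on all of $D$, with no assumption on the tails of $g$. Put $\bar\delta=\delta\log^{16}(1/\delta)$.

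\begin{lemma}\label{lem:global}
There is $\eta_0>0$, depending only on $p$, with the following property. Let $\bar\delta\le\eta\le\eta_0$. Let $P_1,P_2$ be convex polynomials of degree at most two, vanishing at the origin, such that $|R-\nabla P_1|\le\eta$ on $U_1$ and $|\tilde R-\nabla P_2|\le\eta$ on $U_2$. Then $e^{-P_j}$ is integrable on $D_j$, and the densities $h_j\propto e^{-P_j}$ on $D_j$ satisfy $\|f-h_1\otimes h_2\|_1\le C\eta$.
\end{lemma}

\begin{proof}
Since $R$ and $\tilde R$ are bounded on $U$, the coefficients of $P_j$ are $O(1)$. Let $M=\log^4(1/\eta)$, so that $M^4\delta\le\eta$. Subtract the two instances of \eqref{weak} for $R_M$ and $R$, and apply \eqref{polynomial} to $\alpha\alpha_M(R_M-R)$. This shows that $R_M-R=O(\eta)$ on $U_1$. Hence the quadratic polynomial $\gamma_M-\alpha_M\nabla P_1$ has coefficients $O(\eta)$, and
\[
|R_M-\nabla P_1|\le C\eta(1+|x|^2)\qquad\text{on }\Omega_M.
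\]
By \eqref{ode},
\[
\int_{\Omega_M}|\nabla F+F\nabla P_1|\le C\eta\Big(1+\int_{\Omega_M}|x|^2f_1\Big).
\]
Let $h=e^{-P_1}/Z$ be normalized as a density on $\Omega_M$, and put $\sigma^2=\int|x|^2h$ and $z=\int_{\Omega_M}F$. Applying \eqref{cheeger} to $F/h$, we obtain
\begin{equation}\label{bootstrap}
d:=\int_{\Omega_M}|f_1-zh|\le C\eta(1+\sigma)\Big(1+\int_{\Omega_M}|x|^2f_1\Big).
\end{equation}
In particular $d\le C\eta M^3$, which is small when $\eta_0$ is small.

Iterating Lemma \ref{lem:normalize}(c) shows that $G(r)\le8\delta+o(1)$ as $r\to\infty$, at a rate depending only on $p$. Thus $z=\P(|X|<M)+O(\eta)$ lies in $[\frac12,2]$. Since $f_1\ge c$ and $P_1=O(1)$ on $U_1$, the smallness of $d$ gives $c\le Z\le C$.

Let $2\le r\le M-1$, let $x\in D_1$ with $|x|\ge2r$, and put $u=r/|x|$. The ball $ux+(1-u)U_1$ has radius at least $\frac12$ and lies in $\Omega_M$, outside the centered ball of radius $r-1$. On it, $P_1\le uP_1(x)+C$ by convexity. Integrating $h$ over this ball gives
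\[
e^{-uP_1(x)}\le C\big(G(r-1)+d\big).
\]
The right-hand side is at most $e^{-1}$ if $r$ is a large enough constant and $\eta_0$ is small enough. Hence $P_1(x)\ge c|x|-C$ throughout $D_1$.

It follows that $h_1$ is well defined, that $\sigma=O(1)$, and that both $h$ and $h_1$ give mass at most $Ce^{-ct}$ to $\{|x|>t\}$. Now $\int_{\Omega_M}|x|^2f_1\le C+M^2d$, so \eqref{bootstrap} gives $d\le C\eta(1+M^2d)$. Therefore $d\le C\eta$.

Since $\exp(-cM^{1/3})\le\eta$, we deduce that $\P(\frac12M^{1/3}<|X|\le M)\le C\eta$. The same holds for $Y$, so $G(M^{1/3})\le G(M)+C\eta$. By Lemma \ref{lem:normalize}(c), $G(M)\le C\eta$. Thus $z=1+O(\eta)$ and
\[
\|f_1-h_1\|_1\le d+G(M)+|z-1|+\|h-h_1\|_1\le C\eta .
\]
Likewise $\|f_2-h_2\|_1\le C\eta$, and the triangle inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
Let
\[
P_1(x)=\lambda\big(a^\top x+\tfrac12x^\top A_0x+\tfrac12(\nu+\delta)|x|^2\big),
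\]
and define $P_2$ in the same way from $b$ and $B_0$. Both polynomials have positive definite Hessians, so they define truncated normal densities. By \eqref{linear} and \eqref{exponents}, Lemma \ref{lem:global} applies with $\eta=C(\Theta+\nu+\bar\delta)$. Hence
\begin{equation}\label{master}
\Delta(W)\le C(\Theta+\nu+\bar\delta).
\end{equation}
By \eqref{exponents}, this is at most $C\delta^{1/2}$. Let $\delta$ decrease to $\delta(W)$.
\end{proof}

\begin{remark}\label{rem:exact}
The case $\delta(W)=0$ gives the criterion of \cite{LRS} without its regularity conditions. In that case $\Delta(W)=0$, so $f$ is an almost everywhere limit of products of truncated normal densities. Their logarithms are quadratic polynomials that converge on a set of positive measure, and hence their coefficients converge. Thus $f=e^{-P}$ on $D$, where $P=P_1(x)+P_2(y)$ has degree at most two.

By \eqref{identity}, $\nabla_xP\,(\nabla_yQ)^\top=\nabla_xQ\,(\nabla_yP)^\top$ identically, so $\nabla P$ is parallel to $\nabla Q$. Then $P$ is constant on the level ellipsoids of $Q$ and is therefore an affine function of $Q$. The slope is positive because $D$ has infinite volume. Consequently $W$ is truncated normal and $\Sigma_{12}=0$.

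Unboundedness cannot be omitted from Theorem \ref{thm:general}. On the unit square, the density proportional to $\exp(x^2+y^2)$ has $\delta(W)=0$ and $\Delta(W)>0$.
\end{remark}

\section{The log-concave and non-exponential cases}
\label{sec:special}

In \eqref{master}, only the term $\nu$ can exceed the order $\delta^{2/3}$. It measures a failure of log-concavity, such as the positive coefficient of $w_1^2$ in \eqref{expansion}. Excluding that failure gives the upper bound that matches Theorem \ref{thm:examples}(ii). We use Pr\'ekopa's theorem \cite{Prekopa} that marginals and convolutions of log-concave functions are log-concave.

\begin{theorem}\label{thm:logconcave}
Suppose that $W$ has a density of the form \eqref{density} and that $f_1$ and $f_2$ are log-concave, as is the case when $f$ is log-concave. Then
\[
\Delta(W)\le C\,\delta(W)^{2/3}.
\]
\end{theorem}

\begin{proof}
By \eqref{exponents} and \eqref{master}, it suffices to show that $\nu\le C\delta^{2/3}$. Let $P(x)=\lambda(a^\top x+\frac12x^\top A_0x)$, and take $F$ from Lemma \ref{lem:ode} with $M=L+1$. By \eqref{ode} and Lemma \ref{lem:algebra}, $\int_{U_1}|\nabla(Fe^P)|\le C\delta^{2/3}$. Inequality \eqref{cheeger}, for the uniform density on $U_1$, yields a constant $z$ with
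\[
\int_{U_1}|f_1-ze^{-P}|\le C\delta^{2/3}.
\]
Here $z\ge c$, because $f_1\ge c$ on $U_1$.

The function $N(x)=\int_{|u|<1/2}f_1(x+u)\ds u$ is log-concave. For $|x|\le\frac12$,
\[
\log N(x)=-P(x)+\log\Big(z\int_{|u|<1/2}e^{-P(u)-\lambda x^\top A_0u}\ds u\Big)+O(\delta^{2/3}).
\]
The middle term on the right is convex in $x$, by H\"older's inequality. Hence, for $|v|=\frac12$,
\[
0\ge\log N(v)+\log N(-v)-2\log N(0)\ge-\lambda v^\top A_0v-C\delta^{2/3}.
\]
The same argument applies to $B_0$, so $\nu\le C\delta^{2/3}$.
\end{proof}

Both examples of Section \ref{sec:examples} converge to a product of exponential distributions as $\varepsilon\to0$. We show next that fractional exponents can occur only near such laws. Let $\cE(W)$ be the $L^1$-distance from $f$ to the set of probability densities on $D$ whose logarithms are affine on $D$, with $\cE(W)=2$ if that set is empty. On an orthant with a finite truncation point, these densities are the products of shifted exponential densities.

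\begin{theorem}\label{thm:nonexponential}
Suppose that $W$ has a density of the form \eqref{density} and that $\delta(W)>0$. Then
\[
\Delta(W)\le C\,\delta(W)\Big(\frac1{\cE(W)}+\log^{16}\frac4{\delta(W)}\Big).
\]
\end{theorem}

\begin{proof}
Take $\delta=\delta(W)$, which we may assume is at most $\delta_0$, and note that $\cE(W)\ge\delta/3>0$. By \eqref{linear}, $R=\lambda a+O(m)$ and $\tilde R=\lambda b+O(m)$ on $U$. Lemma \ref{lem:global}, with $P_1=\lambda a^\top x$ and $P_2=\lambda b^\top y$, gives
\[
\cE(W)\le C(m+\bar\delta)
\]
when $m+\bar\delta$ is small, and otherwise this bound is trivial.

If $m\ge\bar\delta$, then \eqref{exponents} gives $\Theta+\nu\le C\delta/m\le C\delta/\cE(W)$. If $m<\bar\delta$, then $\Theta+\nu\le Cm\le C\bar\delta$. In both cases the result follows from \eqref{master}.
\end{proof}

\begin{remark}
If even one coordinate of $W$ is untruncated, then $D$ contains a line and $\cE(W)=2$. The bound is then linear in $\delta(W)$ up to a logarithmic factor. On orthants, therefore, the exponents $1/2$ and $2/3$ can be attained only when every coordinate is truncated.
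\end{remark}

\section{Testing the independence of the components of a truncated elliptical vector}
\label{sec:testing}

Within the truncated elliptical model, evidence against truncated normality is evidence against independence. Our first example shows that this indirect evidence can be much stronger than any direct evidence of dependence. Consider a random sample of size $n$ on $D=[0,\infty)^p$, and fix a level $\alpha\in(0,1)$. Let $f_\varepsilon$ be the Student's $t$-density defined by \eqref{student}, for small $\varepsilon$.

\begin{corollary}\label{cor:testing}
\begin{enumerate}
\item[(i)] If a test has level at most $\alpha$ under every distribution for which $X$ and $Y$ are independent, then its power against $f_\varepsilon$ is at most $\alpha+Cn^{1/2}\varepsilon^2$.
\item[(ii)] There is a test that has level at most $\alpha$ under every truncated elliptical distribution on $D$ for which $X$ and $Y$ are independent, and whose power against $f_\varepsilon$ tends to one as $\varepsilon\to0$ and $n\varepsilon^2\to\infty$.
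\end{enumerate}
\end{corollary}

\begin{proof}
(i) The test has level at most $\alpha$ under the product density $\bar f$ in \eqref{hellinger}. The squared Hellinger distance is subadditive over independent observations. Hence the laws of the sample under $f_\varepsilon$ and $\bar f$ are within $Cn^{1/2}\varepsilon^2$ in total variation.

(ii) Let $r_k$ be the probability that the first coordinate of $W$ lies in $[k-1,k)$, and put $S=r_1r_3-r_2^2$. The statistic $\widehat S$ formed from the sample proportions has mean squared error at most $C_0/n$, for an absolute constant $C_0$. Reject when $\widehat S>(C_0/(\alpha n))^{1/2}$.

Under the null hypothesis, $W$ is truncated normal by Remark \ref{rem:exact}. Its first coordinate is then log-concave, so $S\le0$ by Pr\'ekopa's theorem. By Chebyshev's inequality, the level is at most $\alpha$.

Under $\bar f$, the density of the first coordinate is proportional on $[0,3]$ to $\exp(-t+\beta t^2)$, where $\beta=\varepsilon/(4p)$. The Cauchy--Schwarz inequality gives $r_1r_3\ge e^{2\beta}r_2^2$, so $S\ge c\varepsilon$. Since $\|f_\varepsilon-\bar f\|_1=O(\varepsilon^2)$, we also have $S\ge c\varepsilon$ under $f_\varepsilon$. The assertion about the power follows from Chebyshev's inequality.
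\end{proof}

Part (i) covers all permutation tests of independence. Thus, for $\varepsilon^{-2}\ll n\ll\varepsilon^{-4}$, the limiting power of such tests against $f_\varepsilon$ is at most their level, whereas a test based on three cell counts of a single coordinate is consistent.

\section{Conclusions}

In each fixed dimension, the independence criterion for orthant-truncated elliptical distributions is stable in total variation, uniformly over all parameters and all measurable generators. The best exponent is $1/2$ in general and $2/3$ for log-concave distributions. The regularity conditions of \cite{LRS} improve neither exponent, because the extremal examples satisfy them.

Two problems remain. We have not determined how the constants grow with the dimension. Also, the logarithmic factor in Theorem \ref{thm:nonexponential} comes from the cut-off in Lemma \ref{lem:global}, and we do not know whether it can be removed. If it can, then the single inequality $\Delta(W)\,\cE(W)\le C\delta(W)$ would contain both Theorem \ref{thm:general} and Theorem \ref{thm:nonexponential}.

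\end{document}
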